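\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\gl}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sR}{\mathcal{R}}
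\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On Gaussian MIMO Capacity Under Interference Constraints: An Elementary Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loyka's closed-form solution for the Gaussian MIMO channel under a total power constraint and several interference power constraints (TPC and IPCs) is revisited, and a short proof is given. A single determinant inequality handles singular and non-singular matrices together. No KKT conditions, duality theorem or water-filling theorem are used. For positive power limits, the capacity formula is proved for channels of any rank, and the closed-form covariance is shown to be optimal unless it violates an IPC whose dual variable is zero. This exception cannot occur with one IPC or with a non-singular weighting matrix. Two $2\times2$ examples show that the original statement needs a correction: the exception does occur with two IPCs, and a zero interference limit may have to be eliminated before the formula is applied. For positive limits, the same formula with perturbed dual variables is always feasible and approaches the capacity.
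\end{abstract}

\section{Introduction}

A transmitter that shares its spectrum has to respect both its own power budget and the interference limits of other users. With multiple antennas, it can do so by shaping the covariance of its signal. Under the total power constraint (TPC) alone, the best covariance is found by water-filling (WF) over the channel eigenmodes \cite{Telatar}. This simple description is lost under per-antenna constraints \cite{Vu} and under interference power constraints (IPCs).

For IPCs, Zhang, Liang and Cui \cite[Sec.~III-A]{ZLC} merge all constraints into one weighting matrix by strong duality, whiten the channel with this matrix, and apply the WF theorem. This is the shortest earlier derivation known to us. It imports the two theorems just named and requires the weighting matrix to be invertible. Xing et al.\ \cite{Xing} reach the same structure by solving the Karush--Kuhn--Tucker (KKT) equations, also for an invertible weighting matrix.

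Loyka allows singular weighting matrices and expresses the solution via a pseudo-inverse, in \cite[Theorem~1]{Loyka-J} for one IPC and in \cite[Theorem~1]{Loyka} for several. The latter theorem is our subject. Its proof starts from the KKT conditions with a matrix multiplier and solves the non-singular case as for WF. A second derivation, based on a block decomposition, then deals with the singular case.

In this paper, all of these steps are replaced by one inequality. We raise to 1 those eigenvalues of the whitened channel that are below 1, and apply $\log t\le t-1$. This identifies every maximizer of the Lagrangian, whatever the ranks. For positive power limits, the existence of dual variables follows from the same inequality by minimizing a function of these variables. Thus the proof needs no KKT or duality theorem, no derivative or concavity of the log-determinant, no Hadamard inequality or WF theorem, and no second derivation for singular matrices.

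Read literally, \cite[Theorem~1]{Loyka} is false in two degenerate situations (Proposition \ref{prop.ex}). Its covariance may violate an IPC whose dual variable is zero, and it may miss the optimum when an interference limit is zero. We therefore prove a corrected statement, Theorem \ref{thm.main}. It yields all the original conclusions whenever there are Lagrange multipliers that make the closed-form covariance feasible, as the original presupposes. It also describes all optimal covariances in the remaining cases, once zero limits are removed by restriction to a subspace.

Several ingredients are borrowed. The whitening substitution is that of \cite{ZLC}\cite{Loyka}. The null-space condition \eqref{eq.adm} appears in the proof in \cite{Loyka}; we obtain it from boundedness of the Lagrangian, a familiar device, see e.g.\ \cite{ZhangHo}. Improving a channel without changing its rate at the optimum is the enhancement idea of \cite{WSS}. The existence argument combines the usual envelope argument with a logarithmic barrier \cite[Sec.~11.2]{Boyd}.

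\textit{Notations}: we mostly follow \cite{Loyka}. For a matrix $\bA$, the symbols $\bA^+$, $\bA^\dag$, $|\bA|$, $\sR(\bA)$ and $\sN(\bA)$ stand for its conjugate transpose, Moore--Penrose inverse, determinant, range and null space. Hermitian matrices are compared in the semi-definite order, and $(\bA)_+$ is $\bA$ with its negative eigenvalues replaced by zero. Real vectors are compared entry-wise, and $\mu\cdot s$ is their inner product. Logarithms are natural.

\section{Channel Model}

A transmitter with $m$ antennas sends $\bx$, of covariance $\bR$, and its receiver observes $\by_1=\bH_1\bx+\bxi_1$, where $\bxi_1$ is complex Gaussian noise of identity covariance. The signal also reaches $K$ primary users via the channels $\bH_{2k}$. Let $\bW_1=\bH_1^+\bH_1$ and $\bW_{2k}=\bH_{2k}^+\bH_{2k}$. The transmit power is limited to $P_0\ge0$, and the interference power at user $k$ to $P_k\ge0$. Setting $\bW_{20}=\bI$, we collect the slacks of all constraints in a vector $s(\bR)$:
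\begin{align}
s_k(\bR)=P_k-\tr(\bW_{2k}\bR),\quad k=0,\dots,K.
\end{align}
Here $k=0$ is the TPC and $k\ge1$ are the IPCs. A matrix $\bR\ge0$ is feasible if $s(\bR)\ge0$. As in \cite{Loyka}, the capacity is
\begin{align}
\label{eq.P}
C=\max_{\bR\ \mathrm{feasible}}C(\bR),\quad C(\bR)=\log|\bI+\bW_1\bR|.
\end{align}
The maximum is attained, since the feasible set is compact and contains $0$.

For dual variables $\mu=(\mu_0,\dots,\mu_K)\ge0$, the weighting matrix and the Lagrangian are\footnote{Our $P_0,P_k,\mu_0,\mu_k$ are $P_T,P_{Ik},\mu_1,\mu_{2k}$ in \cite{Loyka}.}
\begin{align}
\bW_\mu&=\Big(\sum_{k=0}^K\mu_k\bW_{2k}\Big)^{1/2},\\
L_\mu(\bR)&=C(\bR)+\mu\cdot s(\bR)\notag\\
\label{eq.L}
&=C(\bR)-\tr(\bW_\mu\bR\bW_\mu)+\mu\cdot P,
\end{align}
where $P=(P_0,\dots,P_K)$. As usual, $\mu\ge0$ is a vector of \emph{Lagrange multipliers} for \eqref{eq.P} if
\begin{align}
\label{eq.mult}
L_\mu(\bR)\le C\quad\text{for all }\bR\ge0.
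\end{align}
We call $\mu\ge0$ \emph{admissible} if
\begin{align}
\label{eq.adm}
\sN(\bW_\mu)\subseteq\sN(\bW_1),
\end{align}
i.e.\ if every direction that reaches the receiver has a positive cost. This is automatic when $\mu_0>0$.

\section{Optimal Signalling Under the Joint Constraints}

Take an eigendecomposition of the whitened channel,
\begin{align}
\bG=\bW_\mu^\dag\bW_1\bW_\mu^\dag=\sum_{i=1}^m\gl_{\mu i}\bu_i\bu_i^+,
\end{align}
and define
\begin{align}
\label{eq.Rmu}
\bX_\mu=\sum_{i:\gl_{\mu i}>1}(1-\gl_{\mu i}^{-1})\bu_i\bu_i^+,\quad
\bR_\mu=\bW_\mu^\dag\bX_\mu\bW_\mu^\dag.
\end{align}
Thus $\bX_\mu=\phi(\bG)$ for the continuous function $\phi(t)=1-1/\max(t,1)$. For admissible $\mu$, \eqref{eq.Rmu} is the closed form of \cite{Loyka},
\begin{align}
\label{eq.Loyka}
\bR_\mu=\bW_\mu^\dag(\bI-\bW_\mu\bW_1^{-1}\bW_\mu)_+\bW_\mu^\dag,
\end{align}
in which a singular $\bW_1$ is understood by continuity.\footnote{Replace $\bW_1$ by $\bW_1+\delta\bI$, $\delta>0$. By \eqref{eq.adm}, this matrix preserves $\sR(\bW_\mu)$ and $\sN(\bW_\mu)$. On the first space, $\bW_\mu(\bW_1+\delta\bI)^{-1}\bW_\mu$ is the inverse of $\bG+\delta(\bW_\mu^\dag)^2$; the second is annihilated by $\bW_\mu^\dag$. The right side of \eqref{eq.Loyka} is therefore $\bW_\mu^\dag\phi(\bG+\delta(\bW_\mu^\dag)^2)\bW_\mu^\dag$, which tends to $\bR_\mu$ as $\delta\to0$.}

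\begin{thm}
\label{thm.main}
Let $\bW_1$ and all $\bW_{2k}$, $k\ge1$, have arbitrary ranks.

1. Every vector $\mu$ of Lagrange multipliers is admissible and satisfies
\begin{align}
\label{eq.C}
&C=C(\bR_\mu)=\sum_{i:\gl_{\mu i}>1}\log\gl_{\mu i},\\
\label{eq.cs}
&\mu_ks_k(\bR_\mu)=0,\quad k=0,\dots,K.
\end{align}
The optimal covariances are exactly the feasible solutions of
\begin{align}
\label{eq.all}
\bW_\mu\bR\bW_\mu=\bX_\mu.
\end{align}
The matrix $\bR_\mu$ is one of them unless it violates an IPC with $\mu_k=0$. This cannot happen if $K=1$ or $\bW_\mu>0$.

2. Conversely, if an admissible $\mu$ solves \eqref{eq.cs} and $\bR_\mu$ is feasible, then $\bR_\mu$ is optimal and \eqref{eq.C} holds.

3. If all $P_k>0$, then Lagrange multipliers exist. Moreover, for each $\eps>0$, there is $\mu>0$ such that
\begin{align}
\label{eq.eps}
\mu_ks_k(\bR_\mu)=\eps,\quad k=0,\dots,K;
\end{align}
this $\bR_\mu$ is feasible and $C(\bR_\mu)\ge C-(K+1)\eps$.
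\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Note that $\bW_\mu>0$ in part 1 whenever $\mu_0>0$ or, by \eqref{eq.adm}, $\bW_1>0$. Admissibility cannot be dropped from part 2, since $\mu=0$ gives $\bR_\mu=0$ and solves \eqref{eq.cs} for every channel.

\subsection{Degenerate cases}

Neither the exception in part 1 nor the assumption $P_k>0$ in part 3 appears in \cite[Theorem~1]{Loyka}. The next result shows that both are needed.

\begin{prop}
\label{prop.ex}
In each of the following settings, there is a channel with $m=2$ for which no solution $\mu\ge0$ of \eqref{eq.cs} makes $\bR_\mu$ an optimal covariance:

1. $K=2$ and all $P_k>0$;

2. $K=1$, $P_0>0$ and $P_1=0$.
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

Each failure has a simple cause and a simple remedy.

$\bullet$ A signal component in $\sN(\bW_\mu)$ does not reach the receiver, but it can cancel interference at a user with $\mu_k=0$. The proof in \cite{Loyka} sets this component to zero, which preserves the rate but not always feasibility. Equation \eqref{eq.all} leaves it free. Alternatively, by part 3, every limit point as $\eps\to0$ of the closed-form matrices in \eqref{eq.eps} is an optimal covariance.

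$\bullet$ If some $P_k=0$, Slater's condition, which is invoked in \cite{Loyka}, can fail. Such a constraint says exactly that $\sR(\bR)\subseteq\sN(\bW_{2k})$. If the intersection of these null spaces is $\{0\}$, only $\bR=0$ is feasible. Otherwise, let the columns of $\bU$ be an orthonormal basis of it and write $\bR=\bU\bR'\bU^+$. The problem for $\bR'$ is \eqref{eq.P} with the matrices $\bU^+\bW_1\bU$, $\bU^+\bW_{2k}\bU$ and only the positive limits, so all of Theorem \ref{thm.main} applies to it.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm.main}}

We use three standard facts: $|\bI+\bA\bB|=|\bI+\bB\bA|$; $0<\bA\le\bB$ implies $|\bA|\le|\bB|$; and $f(\bA)$ depends continuously on a Hermitian matrix $\bA$ if $f$ is continuous. Let $\bPi=\bW_\mu\bW_\mu^\dag=\bW_\mu^\dag\bW_\mu$ be the orthogonal projector on $\sR(\bW_\mu)$. All three parts rest on the following lemma.

\begin{lemma}
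\label{lem}
Let $\mu$ be admissible. The maximizers of $L_\mu$ over $\bR\ge0$ are exactly the solutions $\bR\ge0$ of \eqref{eq.all}. They include $\bR_\mu$, and all have $C(\bR)=\sum_{i:\gl_{\mu i}>1}\log\gl_{\mu i}$.
\end{lemma}
\begin{proof}
Put $\bX=\bW_\mu\bR\bW_\mu$ and $\bD=\sum_{i=1}^m\max(\gl_{\mu i},1)\bu_i\bu_i^+$. Comparing eigenvalues,
\begin{align*}
\bG\le\bD,\quad \bD^{-1}=\bI-\bX_\mu,\quad \bG\bX_\mu=\bD\bX_\mu.
\end{align*}
By \eqref{eq.adm}, $\bW_1=\bPi\bW_1\bPi=\bW_\mu\bG\bW_\mu$, and hence
\begin{align}
C(\bR)=\log|\bI+\bG\bX|&\le\log|\bI+\bD\bX|\notag\\
&=\log|\bD|+\log|\bI+\bX-\bX_\mu|\notag\\
\label{eq.key}
&\le\log|\bD|+\tr(\bX-\bX_\mu).
\end{align}
The first inequality holds since $\bX^{1/2}\bG\bX^{1/2}\le\bX^{1/2}\bD\bX^{1/2}$. The second is $\log t\le t-1$ for the eigenvalues of $\bI+\bX-\bX_\mu=\bD^{-1}+\bX>0$, so it is strict unless $\bX=\bX_\mu$. At $\bX=\bX_\mu$ both are equalities, and $C(\bR)=\log|\bD|$. This value of $\bX$ is attained by $\bR_\mu$, because $\sR(\bX_\mu)\subseteq\sR(\bG)\subseteq\sR(\bW_\mu)$. Since $L_\mu(\bR)=C(\bR)-\tr\bX+\mu\cdot P$, the lemma follows.
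\end{proof}

\textit{Part 1.} If $\bW_\mu\bx=0$, then \eqref{eq.mult} with $\bR=t\bx\bx^+$ gives $\log(1+t\bx^+\bW_1\bx)\le C$ for all $t>0$. So $\bW_1\bx=0$, and $\mu$ is admissible. For any optimal $\bR^*$,
\begin{align*}
C\le C+\mu\cdot s(\bR^*)=L_\mu(\bR^*)\le C.
\end{align*}
Hence $\mu_ks_k(\bR^*)=0$ for all $k$, and $\bR^*$ maximizes $L_\mu$. By Lemma \ref{lem}, $\bR^*$ solves \eqref{eq.all}, and all solutions $\bR\ge0$ of \eqref{eq.all} have the same rate. This proves \eqref{eq.C} and the description of the optimal covariances.

Multiplying \eqref{eq.all} by $\bW_\mu^\dag$ on both sides gives $\bR_\mu=\bPi\bR^*\bPi$, so $\bR_\mu$ meets the TPC. If $\mu_k>0$, then $\mu_k\bW_{2k}\le\bW_\mu^2$ implies $\bPi\bW_{2k}\bPi=\bW_{2k}$, so that $s_k(\bR_\mu)=s_k(\bR^*)=0$. This proves \eqref{eq.cs} and shows that only an IPC with $\mu_k=0$ can be violated. Finally, if $\bW_\mu>0$, or if $K=1$ and $\mu_1=0$, then $\bPi$ is $\bI$ or $0$, and $\bR_\mu\in\{\bR^*,0\}$ is feasible.

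\textit{Part 2.} For any feasible $\bR$, Lemma \ref{lem} and \eqref{eq.cs} give
\begin{align*}
C(\bR)\le L_\mu(\bR)\le L_\mu(\bR_\mu)=C(\bR_\mu)=\sum_{i:\gl_{\mu i}>1}\log\gl_{\mu i}.
\end{align*}

\textit{Part 3.} The existence of multipliers is the step that \cite{ZLC}\cite{Loyka} take from convex optimization. It could be quoted here as well, but it also follows from Lemma \ref{lem}. On the set $\mu>0$ we have $\bW_\mu>0$, so $\bR_\mu$ is continuous in $\mu$ and maximizes $L_\mu$. Let $g(\mu)=L_\mu(\bR_\mu)$. For $\mu,\nu>0$, the inequalities $g(\nu)\ge L_\nu(\bR_\mu)$ and $g(\mu)\ge L_\mu(\bR_\nu)$ read
\begin{align*}
(\nu-\mu)\cdot s(\bR_\mu)\le g(\nu)-g(\mu)\le(\nu-\mu)\cdot s(\bR_\nu).
\end{align*}
Thus $g$ is differentiable, with gradient $s(\bR_\mu)$. Since $g(\mu)\ge L_\mu(0)=\mu\cdot P$ and $P>0$, the function $g(\mu)-\eps\sum_k\log\mu_k$ tends to $+\infty$ when any $\mu_k$ tends to $0$ or $\infty$. It therefore has a minimizer $\mu>0$, and the vanishing of its gradient there is \eqref{eq.eps}. In particular, $\bR_\mu$ is feasible and, for all $\bR\ge0$,
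\begin{align}
\label{eq.gap}
L_\mu(\bR)\le C(\bR_\mu)+(K+1)\eps\le C+(K+1)\eps.
\end{align}
For an optimal $\bR$ the left side is at least $C$, which gives the claimed bound on $C(\bR_\mu)$. For $\bR=0$, \eqref{eq.gap} shows that $\mu$ stays bounded as $\eps\to0$. It thus has a limit point, which satisfies \eqref{eq.mult} by \eqref{eq.gap}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop.ex}}

Let $\be_1,\be_2$ be the standard basis, $\bv=\be_1+\be_2$ and $\bw=\be_1-\be_2$. When $\bW_\mu$ is singular, we use only $\sR(\bR_\mu)\subseteq\sR(\bW_\mu)$, so it does not matter how the middle factor of \eqref{eq.Loyka} is read for inadmissible $\mu$.

For the first setting, take
\begin{align*}
\bW_1=\bW_{21}=\be_1\be_1^+,\quad \bW_{22}=\bv\bv^+,\quad P=(3,1,\tfrac12).
\end{align*}
The first IPC gives $C(\bR)=\log(1+R_{11})\le\log2$. The matrix $\bw\bw^+$ attains this bound with slacks $(1,0,\frac12)$, so $C=\log2$. Suppose that $\mu$ solves \eqref{eq.cs} and $\bR_\mu$ is optimal. If $\bW_\mu>0$, then Lemma \ref{lem} gives
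\begin{align*}
C+\mu_0+\mu_2/2=L_\mu(\bw\bw^+)\le L_\mu(\bR_\mu)=C,
\end{align*}
so $\mu_0=\mu_2=0$, contradicting $\bW_\mu>0$. Hence $\bW_\mu$ is singular, i.e.\ $\mu_0=\mu_1\mu_2=0$, and $\bR_\mu$ equals $t\be_1\be_1^+$ or $t\bv\bv^+$. In either case the second IPC forces $t\le\frac12$. Then $C(\bR_\mu)\le\log\frac32<C$, a contradiction.

For the second setting, take
\begin{align*}
\bW_1=\bv\bv^+,\quad \bW_{21}=\be_2\be_2^+,\quad P=(1,0).
\end{align*}
The feasible matrices are $t\be_1\be_1^+$ with $0\le t\le1$, and only $t=1$ is optimal. If $\mu_0=0$, then $\bR_\mu$ is a multiple of $\be_2\be_2^+$. If $\mu_0>0$, it is a multiple of $\bz\bz^+$, where $\bz=\bW_\mu^{-2}\bv$ has two non-zero entries. In neither case is it $\be_1\be_1^+$. \hfill$\square$

\end{document}
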